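# A Short Proof for the Time Consistent Behavioral Mean-Variance Portfolio Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Li, Li and Shi studied a multi-period mean-variance investor whose risk aversion parameter is piecewise linear in the surplus over a discounted target. Their main theorem gives a time consistent policy that is piecewise linear in this surplus, together with recursions for the mean and the variance of the terminal wealth. We give a short, self-contained proof. It assumes only positive risk-free gross returns and independent, square-integrable risky return vectors with positive definite covariance matrices. The optimal funds exist by a scaling argument, because a riskless terminal wealth rules out any risky position. The recursions are the first two moments of one pathwise identity. The proof also covers closed cone constraints, convex or not.

**Key Words:** state-dependent risk aversion, mean-variance formulation, time consistent policy, positive homogeneity.

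## 1 Introduction

In the model of Markowitz (1952), an investor weighs the risk of the terminal wealth $X_T$ against its mean by solving

$$\min\ \operatorname{Var}(X_T)-\gamma\,\mathbb E[X_T].$$

Over several periods, it is natural to let the trade-off $\gamma$ respond to the current wealth $X_t$. Björk, Murgoci and Zhou (2014) took it proportional to $X_t$, and Hu, Jin and Zhou (2012) took it affine. To describe the house money and break-even effects, Cui, Li, Li and Shi (2014), henceforth CLLS, introduced

$$\gamma_t(X_t)=\begin{cases}\gamma_t^+\,(X_t-\rho_t^{-1}W), & X_t\ge\rho_t^{-1}W,\\ -\gamma_t^-\,(X_t-\rho_t^{-1}W), & X_t<\rho_t^{-1}W,\end{cases}\tag{1}$$

where $\rho_t^{-1}W$ is the value at time $t$ of a terminal target $W$.

A plan that is optimal for such an investor today need not be optimal tomorrow. Following Strotz (1955) and Basak and Chabakauri (2010), one therefore asks for a *time consistent* policy, in which each decision is a best reply to the later ones. The main result of CLLS, their Theorem 3.1, constructs such a policy from two funds $\mathbf K_t^+$ and $\mathbf K_t^-$ per period.

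The funds minimize functions that need not be convex, and the difficulty is to show that minimizers exist. CLLS expand these functions along rays and regroup the leading terms into variances and covariances of truncated returns. They then compute the objective and the moments separately for each sign of the surplus. We know of no other proof. Bayraktar and Han (2023) reduce the existence of discrete-time equilibria to compactness of the level sets of each stage objective. As they note, their sufficient condition for this compactness fails for the mean-variance criterion, and they treat constant $\gamma$ by explicit calculation.

Our proof works with the terminal wealth itself and takes moments last. Under any two-fund continuation, the stage objective is continuous and positively homogeneous of degree two in the pair (surplus, position). After rescaling, a large position at a fixed surplus becomes a unit position at a surplus near zero. At zero surplus the objective is a pure variance, and it is positive unless the position vanishes. This gives existence without any expansion, and it also solves the problem at zero surplus. One pathwise identity then yields all the formulas, for both signs at once. We do not use Proposition 3.1 of CLLS, which needs a further hypothesis (Example 5.1).

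The change of variable to the surplus, the substitution of a fund for a position, and the backward induction are taken from CLLS. The use of conic structure to reduce a problem to two coefficients is known for pre-committed policies; see Czichowsky and Schweizer (2013) and Cui, Li and Li (2017). Normalizing an unbounded sequence is the standard horizon argument of variational analysis (Rockafellar and Wets, 1998, Chapter 3). Controlling positions backwards through conditional variances is familiar from quadratic hedging (Schweizer, 1995). Our contribution is to combine these devices into a short proof, which relies on no result of the works cited.

Section 2 describes the market and the problem. Section 3 states the theorem, and Section 4 adds cone constraints. Section 5 gives two examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Market Setting and Problem Formulation

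In each period $t=0,\dots,T-1$, a risk-free asset has deterministic gross return $s_t>0$, and $n$ risky assets have excess return vector $\mathbf P_t$. Throughout, we assume that $\mathbf P_0,\dots,\mathbf P_{T-1}$ are independent and square integrable, and that each $\Sigma_t=\operatorname{Cov}(\mathbf P_t)$ is positive definite. The target $W$ and the coefficients $\gamma_t^\pm$ are arbitrary real numbers.

Holding the amounts $\mathbf u_t\in\mathbb R^n$ in the risky assets gives $X_{t+1}=s_tX_t+\mathbf P_t'\mathbf u_t$. Put $\rho_t=\prod_{j=t}^{T-1}s_j$, with $\rho_T=1$. The *surplus* $Y_t=X_t-\rho_t^{-1}W$ satisfies

$$Y_{t+1}=s_tY_t+\mathbf P_t'\mathbf u_t,\qquad Y_T=X_T-W.\tag{2}$$

For any pair $c^+,c^-$ of numbers, vectors or random variables, we write

$$c\langle y\rangle=c^+1_{\{y\ge0\}}+c^-1_{\{y<0\}}.$$

Thus (1) reads $\gamma_t(X_t)=\gamma_t\langle Y_t\rangle\,|Y_t|$.

A policy is a sequence of Borel feedback maps $y\mapsto\mathbf u_t(y)$. Given its maps after time $t$, start (2) from $Y_t=y$, hold $\mathbf u$ in period $t$, and follow the policy afterwards. Set

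$$J_t(y,\mathbf u)=\operatorname{Var}(Y_T)-\gamma_t\langle y\rangle\,|y|\;\mathbb E[Y_T],\tag{3}$$

with the value $+\infty$ if $Y_T$ is not square integrable. The investor's criterion $\operatorname{Var}(X_T\mid X_t)-\gamma_t(X_t)\mathbb E[X_T\mid X_t]$ differs from (3) by $\gamma_t(X_t)W$, which does not depend on $\mathbf u$. The nested mean-variance problem is therefore

$$(NMV_t):\qquad\min_{\mathbf u\in\mathbb R^n}J_t(y,\mathbf u).$$

A policy is *time consistent* if $\mathbf u_t(y)$ solves $(NMV_t)$ for every $t$ and every $y$.

## 3 Semi-analytical Time Consistent Policy

The existence of best replies comes from the following proposition. The later funds in it need not be optimal.

**Proposition 3.1.** *Under the assumptions of Section 2, fix $t$ and arbitrary vectors $\mathbf K_j^\pm\in\mathbb R^n$, $t<j<T$. Let $J_t$ be computed with $\mathbf u_j(y)=\mathbf K_j\langle y\rangle\,y$ for $j>t$. Then*

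*(i) $J_t$ is finite and continuous, and $J_t(\lambda y,\lambda\mathbf u)=\lambda^2J_t(y,\mathbf u)$ for $\lambda\ge0$;*

*(ii) $J_t(0,\mathbf u)>0=J_t(0,\mathbf 0)$ for $\mathbf u\neq\mathbf 0$;*

*(iii) for every $y$, $J_t(y,\mathbf u)\to+\infty$ as $\|\mathbf u\|\to\infty$.*

The proof is in Appendix A.

We next introduce the quantities in the theorem. Given numbers $a_{t+1}^\pm,b_{t+1}^\pm$, a vector $\mathbf K\in\mathbb R^n$ and a choice of sign $\pm$, abbreviate

$$\rho=\rho_{t+1},\qquad Z=s_t+\mathbf P_t'\mathbf K,\qquad\alpha=a_{t+1}\langle\pm Z\rangle,\qquad\beta=b_{t+1}\langle\pm Z\rangle.$$

Define

$$F_t^\pm(\mathbf K)=\mathbb E\big[(\rho^2+2\rho\alpha+\beta)Z^2\big]-\big(\mathbb E[(\rho+\alpha)Z]\big)^2\mp\gamma_t^\pm\,\mathbb E[(\rho+\alpha)Z].\tag{4}$$

Start from $a_T^\pm=b_T^\pm=0$. For $t=T-1,\dots,0$, choose

$$\mathbf K_t^\pm\in\operatorname*{argmin}_{\mathbf K\in\mathbb R^n}F_t^\pm(\mathbf K),\tag{5}$$

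and, with $\mathbf K=\mathbf K_t^\pm$, set

$$a_t^\pm=\mathbb E\big[\rho\,\mathbf P_t'\mathbf K+\alpha Z\big],\qquad b_t^\pm=\mathbb E\big[\rho^2(\mathbf P_t'\mathbf K)^2+2\rho\,\alpha Z\,\mathbf P_t'\mathbf K+\beta Z^2\big].\tag{6}$$

**Remark 3.1.** These are the functions and recursions of CLLS. Since $\operatorname{Var}(Z)=\mathbf K'\Sigma_t\mathbf K$, formula (4) equals

$$\rho^2\mathbf K'\Sigma_t\mathbf K+\mathbb E[(2\rho\alpha+\beta)Z^2]-(\mathbb E[\alpha Z])^2-2\rho\,\mathbb E[\alpha Z]\,\mathbb E[Z]\mp\gamma_t^\pm\big(\mathbb E[\alpha Z]+\rho\,\mathbb E[Z]\big).$$

Writing out the indicators in $\alpha$ and $\beta$ turns this into their $F_t^\pm$, and turns (6) into their equations (5)–(8). Here and below we correct evident misprints in their transposes and time indices.

**Theorem 3.1 (CLLS).** *Under the assumptions of Section 2, the minima in (5) are attained at every step, whichever minimizers were chosen at later times. For every such choice, the policy*

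$$\mathbf u_t^{TC}=\mathbf K_t^+(X_t-\rho_t^{-1}W)1_{\{X_t\ge\rho_t^{-1}W\}}+\mathbf K_t^-(X_t-\rho_t^{-1}W)1_{\{X_t<\rho_t^{-1}W\}}\tag{7}$$

*is time consistent. For every $t$ we have $b_t^\pm-(a_t^\pm)^2\ge0$, and under this policy*

$$\mathbb E[X_T\mid X_t]=\rho_tX_t+a_t\langle Y_t\rangle\,Y_t,\qquad\operatorname{Var}(X_T\mid X_t)=\big(b_t\langle Y_t\rangle-a_t\langle Y_t\rangle^2\big)\,Y_t^2.\tag{8}$$

*If all the minimizers in (5) are unique, then (7) is the only time consistent policy.*

The proof is in Appendix B.

**Remark 3.2.** The mean and variance formulas of CLLS are the case $t=0$ of (8). CLLS also assume that $s_t>1$, that the returns are continuously distributed, and that there is no arbitrage. None of these assumptions is needed here.

## 4 Extension to Cone Constrained Markets

Now require $\mathbf u_t\in\mathcal A_t$, where $\mathcal A_t\subseteq\mathbb R^n$ is a closed cone. By this we mean a nonempty closed set with $\lambda\mathcal A_t\subseteq\mathcal A_t$ for all $\lambda\ge0$. Time consistency is defined as before, with $(NMV_t)$ solved over $\mathcal A_t$.

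**Theorem 4.1.** *Under the assumptions of Section 2 and closed cone constraints $\mathcal A_t$, Theorem 3.1 holds with (5) replaced by*

$$\mathbf K_t^\pm\in\operatorname*{argmin}_{\mathbf K\in\pm\mathcal A_t}F_t^\pm(\mathbf K).$$

The proof is in Appendix C. For polyhedral cones this gives Theorem 4.1 of CLLS. Since convexity is not required, it also allows a bound on the number of risky assets held.

## 5 Two Examples

Neither example is used in the proofs. The first explains why Proposition 3.1 is stated for policies rather than for abstract parameters.

**Example 5.1.** Proposition 3.1 of CLLS asserts that $F_t^\pm(\mathbf K)\to+\infty$ as $\|\mathbf K\|\to\infty$ whenever $b_{t+1}^\pm\ge(a_{t+1}^\pm)^2$. The values $a_{t+1}^\pm=-\rho_{t+1}$ and $b_{t+1}^\pm=\rho_{t+1}^2$ satisfy this hypothesis, yet (4) gives $F_t^\pm\equiv0$. So these inequalities alone do not give the growth used in their induction. Their theorem is unaffected, since Appendix B shows that $F_t^\pm$ does tend to infinity for the parameters generated by (6).

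The second example shows that the uniqueness statement in Theorem 3.1 cannot be made unconditional, even under the assumptions of CLLS.

**Example 5.2.** Let $T=2$, $n=1$, $s_0=s_1=s>1$, $P_0\sim N(0,1)$, $P_1\sim N(1,1)$ and $\gamma_1^\pm=2$. Then $F_1^\pm(K)=K^2\mp2(s+K)$, so $K_1^\pm=a_1^\pm=\pm1$. Hence

$$F_0^+(K)=V(K)-\gamma_0^+\big(s^2+\mathbb E|s+KP_0|\big),$$

where $V$ does not depend on $\gamma_0^+$. The function $F_0^+$ is even because $P_0$ is symmetric. Since $\mathbb E|s+P_0|>s$, we have $F_0^+(1)<F_0^+(0)$ for large $\gamma_0^+$. There are then two distinct minimizers $K^*$ and $-K^*$, and each gives a time consistent policy.

## 6 Conclusions

For independent, square-integrable returns with positive definite covariance matrices, the theorem of CLLS rests on two facts. The model is invariant under positive scaling of the surplus, and later trading cannot completely remove the risk of an earlier position. Together they give the existence of the funds, with or without closed cone constraints. The parameters $a_t^\pm$ and $b_t^\pm$ are the first two moments of the excess gain per unit of surplus.

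## Appendix

### Appendix A: The Proof of Proposition 3.1

(i) Fix an outcome of the returns. Each map $y\mapsto s_jy+\mathbf P_j'\mathbf K_j\langle y\rangle\,y$ is continuous and positively homogeneous of degree one. By composition, so is $(y,\mathbf u)\mapsto Y_T$. If $C$ bounds all the norms $\|\mathbf K_j^\pm\|$, then

$$|Y_T|\le\big(s_t|y|+\|\mathbf P_t\|\,\|\mathbf u\|\big)\prod_{j=t+1}^{T-1}\big(s_j+C\|\mathbf P_j\|\big).$$

The right side is square integrable by independence. By dominated convergence, $\mathbb E[Y_T]$ and $\mathbb E[Y_T^2]$ are finite and continuous in $(y,\mathbf u)$. Since $\gamma_t\langle y\rangle|y|$ is also continuous and positively homogeneous of degree one, (i) follows from (3).

(ii) We have $J_t(0,\mathbf u)=\operatorname{Var}(Y_T)\ge0$, with equality for $\mathbf u=\mathbf 0$. Conversely, suppose that $Y_T$ is almost surely constant. Whenever $j\ge t$ and $Y_{j+1}$ is almost surely constant, the independence of $\mathbf P_j$ and $Y_j$ gives

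$$0=\operatorname{Var}(Y_{j+1}\mid Y_j)=\mathbf u_j'\Sigma_j\mathbf u_j.$$

Then $\mathbf u_j=\mathbf 0$ almost surely, so $Y_j=Y_{j+1}/s_j$ is almost surely constant too. Descending from $j=T-1$ to $j=t$ yields $\mathbf u=\mathbf 0$.

(iii) Suppose that $J_t(y,\mathbf v_k)$ is bounded above along a sequence with $r_k=\|\mathbf v_k\|\to\infty$. Along a subsequence, $\mathbf v_k/r_k$ converges to a unit vector $\mathbf v$. By (i) and (ii),

$$r_k^{-2}J_t(y,\mathbf v_k)=J_t(y/r_k,\mathbf v_k/r_k)\longrightarrow J_t(0,\mathbf v)>0,$$

which contradicts the upper bound. $\Box$

### Appendix B: The Proof of Theorem 3.1

We show by backward induction that the funds from time $t$ on exist and that (7) solves $(NMV_j)$ for $t\le j<T$. We also show that, under (7) and from any value of $Y_t$,

$$Y_T=Y_t\big(\rho_t+G_t\langle Y_t\rangle\big),\qquad\mathbb E[G_t^\pm]=a_t^\pm,\qquad\mathbb E[(G_t^\pm)^2]=b_t^\pm,\tag{9}$$

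where $G_t^\pm$ are square-integrable functions of $\mathbf P_t,\dots,\mathbf P_{T-1}$. For $t=T$, take $G_T^\pm=0$. Assume the claims at time $t+1$.

Let $Y_t=y\ne0$ have sign $\pm$. Every position can be written as $\mathbf u=y\mathbf K$, and then $Y_{t+1}=yZ$. Put $\Gamma=G_{t+1}\langle\pm Z\rangle$. By (9) at time $t+1$ and $\rho s_t=\rho_t$,

$$Y_T=y\,Z(\rho+\Gamma)=y\,\big(\rho_t+\rho\,\mathbf P_t'\mathbf K+Z\Gamma\big).\tag{10}$$

Since $G_{t+1}^+$ and $G_{t+1}^-$ are independent of $\mathbf P_t$,

$$\mathbb E[\Gamma\mid\mathbf P_t]=\alpha,\qquad\mathbb E[\Gamma^2\mid\mathbf P_t]=\beta.\tag{11}$$

In particular, $\mathbb E[(Z\Gamma)^2]=\mathbb E[\beta Z^2]<\infty$.

By (11), the variable $Z(\rho+\Gamma)$ has mean $\mathbb E[(\rho+\alpha)Z]$ and second moment $\mathbb E[(\rho^2+2\rho\alpha+\beta)Z^2]$. As $|y|\,y=\pm y^2$, the first form of (10) gives

$$J_t(y,y\mathbf K)=y^2F_t^\pm(\mathbf K).\tag{12}$$

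By Proposition 3.1, $F_t^\pm(\mathbf K)=J_t(\pm1,\pm\mathbf K)$ is continuous and tends to $+\infty$ with $\|\mathbf K\|$, so it attains its minimum. By (12), the solutions of $(NMV_t)$ at $y\neq0$ are exactly the vectors $y\mathbf K$ with $\mathbf K$ minimizing $F_t^\pm$. At $y=0$, the only solution is $\mathbf 0$, by Proposition 3.1(ii). Thus (7) solves $(NMV_t)$.

Now take $\mathbf K=\mathbf K_t^\pm$ and define

$$G_t^\pm=\rho\,\mathbf P_t'\mathbf K+Z\Gamma.$$

By (11), its first two moments are the expressions in (6). The second form of (10) is the identity in (9) for $y\ne0$, and both sides of that identity vanish for $y=0$. This completes the induction.

From (9) we get $b_t^\pm-(a_t^\pm)^2=\operatorname{Var}(G_t^\pm)\ge0$ and $X_T=\rho_tX_t+G_t\langle Y_t\rangle Y_t$. Since $G_t^\pm$ are independent of $X_t$, (8) follows.

Finally, suppose that the minimizers in (5) are unique. Then each $(NMV_t)$ above has exactly one solution for every $y$. A time consistent policy that agrees with (7) after time $t$ must therefore agree with it at time $t$, and hence, by backward induction, at all times. $\Box$

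### Appendix C: The Proof of Theorem 4.1

For $y\ne0$ of sign $\pm$, we have $y\mathbf K\in\mathcal A_t$ if and only if $\mathbf K\in\pm\mathcal A_t$. Proposition 3.1 allows arbitrary later funds, so $F_t^\pm$ is still continuous and tends to $+\infty$ with $\|\mathbf K\|$. It therefore attains its minimum on the nonempty closed set $\pm\mathcal A_t$. At $y=0$, the unique unconstrained solution $\mathbf 0$ lies in $\mathcal A_t$. The rest of Appendix B applies unchanged. $\Box$

## References

Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. *Review of Financial Studies* 23, 2970–3016.

Bayraktar, E. and Han, B. (2023). Existence of Markov equilibrium control in discrete time. arXiv:2308.07227.

Björk, T., Murgoci, A. and Zhou, X. Y. (2014). Mean-variance portfolio optimization with state-dependent risk aversion. *Mathematical Finance* 24, 1–24.

Cui, X., Li, D. and Li, X. (2017). Mean-variance policy for discrete-time cone-constrained markets: time consistency in efficiency and the minimum-variance signed supermartingale measure. *Mathematical Finance* 27. arXiv:1403.0718.

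Cui, X., Li, X., Li, D. and Shi, Y. (2014). Time consistent behavioral portfolio policy for dynamic mean-variance formulation. arXiv:1408.6070. Journal version: *Journal of the Operational Research Society* (2017), doi:10.1057/s41274-017-0179-6. Our numbering and comments refer to the arXiv text; we have not compared it with the journal version.

Czichowsky, C. and Schweizer, M. (2013). Cone-constrained continuous-time Markowitz problems. *Annals of Applied Probability* 23. arXiv:1206.0243.

Hu, Y., Jin, H. and Zhou, X. Y. (2012). Time-inconsistent stochastic linear-quadratic control. *SIAM Journal on Control and Optimization* 50, 1548–1572.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7, 77–91.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Schweizer, M. (1995). Variance-optimal hedging in discrete time. *Mathematics of Operations Research* 20, 1–32.

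Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23, 165–180.
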